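# Cooperative Event-Triggered Gaussian Process Learning for Formation Control: For Lipschitz Dynamics, the Total Number of Events Scales with the Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dai et al. proposed a distributed event-trigger for cooperative Gaussian process (GP) learning in leader-follower formations. The learning term in their tracking bound has a floor set by the measurement noise, and the total number of events is not bounded. We keep their agents and control law, use local GP models, and design a new distributed trigger. Suppose the agents start on references that stay clear of the boundary of an $n$-dimensional cube, $n\ge2$, and neighbors communicate without delay. Then, with probability $1-\delta$, the learning term stays below any prescribed $\epsilon$ for all time. For Lipschitz dynamics and a fixed noise level, the $N$ agents together take $O(\alpha\,\epsilon^{-n-2}\log\frac{N}{\delta\epsilon})$ samples over the infinite horizon, including an initial batch. Here $\alpha$ is the independence number of the graph of bidirectional links. For small $\epsilon$, this worst-case count is optimal up to a constant among schemes on these links that track within $O(\epsilon)$ and certify their predictions from the noisy samples. Relaying with any fixed positive latency does not reduce it. Both bounds extend to directed links and unequal sensors. For smoother dynamics, forwarding samples over one hop gives a smaller exponent, and the bounds then match up to logarithms on perfect graphs and unit disk graphs.

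**Index Terms—** Learning-based control, cooperative learning, event-triggered learning, Gaussian processes, sample complexity.

## I. Introduction

The agents of a multi-agent system (MAS) often face the same unmodeled effect, such as drag or friction. A measurement taken by one agent is then informative for the others. Cooperative GP learning exploits this by letting each agent combine its prediction with those of its neighbors [2]. Since measurements cost storage and computation, they are best taken only when the model is too uncertain, which is the principle of event-triggered learning [3].

Dai et al. [1] joined these two ideas for high-order leader-follower formations. Their main result [1, Theorem 2] states that a distributed trigger keeps the formation error below
$$\xi\chi\,\|\boldsymbol\iota+\underline{\hat{\boldsymbol\eta}}_\delta+\boldsymbol\epsilon\| \tag{1}$$
with probability at least $1-N^2\delta$. The factor $\xi\chi$ comes from a Lyapunov function, $\boldsymbol\iota$ accounts for agents that do not hear the leader, and $\boldsymbol\epsilon$ is a design margin. The vector $\underline{\hat{\boldsymbol\eta}}_\delta$ is the accuracy certified by one noisy sample and cannot be tuned to zero.

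This result does not show a benefit from cooperation. With an equally weighted product of experts, prior variance $\sigma_f^2$, noise variance $\sigma_o^2$ and $d$ neighbors, the variance behind $\underline{\hat{\boldsymbol\eta}}_\delta$ equals $(d+1)/(\sigma_o^{-2}+(d+1)\sigma_f^{-2})$ [1, Corollary 1], which increases with $d$. Moreover, only the time between events is bounded, and not their number. Subsequent work treats decentralized triggers [5], selection among neighboring models [6] and computational delays [7]. For a single system, vanishing errors through episodic learning [8] and event-triggered safety [9] have been obtained. We know of no result in this literature that determines how many events a whole network needs.

Graph parameters are known to describe the value of shared information in online learning. The independence number appears in cooperative prediction [10], the largest acyclic subgraph in bandits with graph feedback [11], [12], and the clique cover number in cooperative kernel bandits [13]. These results bound regret over finitely many rounds. Formation control instead requires accuracy at every instant of an infinite horizon. An agent can measure only at its own state, which moves continuously and depends on the unknown function.

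### A. Contribution and Structure

We strengthen (1) for the plant and control law of [1], assuming known smoothness bounds on the unknown function and references that stay clear of the domain boundary.

1. The term $\underline{\hat{\boldsymbol\eta}}_\delta$ is removed at fixed gain, and each agent obtains its own error bound. The term $\boldsymbol\iota$ belongs to the control law and remains.
2. For Lipschitz dynamics, the number of events of the entire network is bounded by a noise-weighted independence number, or by its acyclic analog on directed graphs (Theorem 1). The trigger uses no global knowledge of the topology.
3. For smoothness $\nu>1$, the same theorem gives a smaller exponent, with the fractional independence number and additional logarithmic factors. This case forwards samples over one hop.
4. Theorem 2 gives a lower bound, on every graph, for runs that track accurately and whose predictions are certified by the noisy samples. For Lipschitz dynamics and small $\epsilon$ it matches Theorem 1 up to a constant.

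In contrast to [1], we use local GPs in place of one global GP per agent, allow several samples at $t=0$, and serve simultaneous triggers one after another.

Several tools are borrowed. Localized GPs and local polynomials for adaptive data appear in [14], [15]. The concentration inequality and the determinant argument are those of [16]. Counting within cliques follows [13], where a clique cover is an input of the algorithm. Our agents need no such cover. Ordering an acyclic set so that its members cannot help each other is an idea from graph feedback [11], [12], and testing against bump functions is classical [18].

Section II states the problem. Section III introduces the models and analyzes the prediction and tracking errors. Section IV contains the trigger, the main theorem, the inter-event time and the lower bound. Section V gives examples, and Section VI concludes.

### B. Notation and Graph Theory

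The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|\boldsymbol a\|_{\boldsymbol W}^2=\boldsymbol a^T\boldsymbol W\boldsymbol a$. Inequalities between vectors are entrywise, $\preceq$ is the semidefinite order, and logarithms are natural.

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a digraph $\mathcal G$ with weights $a_{ij}\ge0$ and Laplacian $\boldsymbol{\mathcal L}$. An edge $(j,i)$, equivalently $a_{ij}>0$, means that $i$ receives from $j$. Learning uses a spanning subgraph $\mathcal H$ of $\mathcal G$. The set $\mathcal M_i$ consists of $i$ and its in-neighbors in $\mathcal H$. In [1], $\mathcal H$ consists of the bidirectional edges.

A set of agents is *acyclic* if it induces no directed cycle in $\mathcal H$, where a bidirectional edge counts as a cycle. It is a *clique* if all its pairs are joined in both directions. For weights $\boldsymbol v\ge\boldsymbol 0$, define
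$$\alpha(\boldsymbol v)=\max_{\mathcal I\text{ acyclic}}\sum_{i\in\mathcal I}v_i,\qquad 
\alpha^*(\boldsymbol v)=\max\Big\{\boldsymbol v^T\boldsymbol q:\ \boldsymbol q\ge\boldsymbol 0,\ \sum_{i\in\mathcal C}q_i\le1\text{ for all cliques }\mathcal C\Big\}.$$
An acyclic set meets a clique at most once, so $\alpha\le\alpha^*$. If all edges of $\mathcal H$ are bidirectional, then $\alpha(\boldsymbol 1)$ is the independence number and $\alpha^*(\boldsymbol 1)$ is its fractional version.

## II. Problem Setting and Preliminaries

### A. Multi-Agent System

As in [1], agent $i$ has state $\boldsymbol x_i=[x_{i,1},\dots,x_{i,n}]^T$, scalar input $u_i$ and dynamics
$$\dot x_{i,k}=x_{i,k+1}\ \ (k<n),\qquad \dot x_{i,n}=h(\boldsymbol x_i)+g(\boldsymbol x_i)u_i+f(\boldsymbol x_i). \tag{2}$$
We take $n\ge2$ and the domain $\mathbb X=[-R,R]^n$. The functions $h$ and $g\neq0$ are known, and $f$ is unknown.

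The leader state $\boldsymbol x_l$ and the formation offsets $\boldsymbol s_i$ are chains of $n$ integrators with continuous inputs $x_{l,r}$ and $s_{i,r}$. The formation errors are $\boldsymbol\vartheta_i=\boldsymbol x_i-\boldsymbol s_i-\boldsymbol x_l$, and $\boldsymbol\vartheta$ is their concatenation. Set $b_{ii}=1$ if agent $i$ hears the leader and $b_{ii}=0$ otherwise, and let $\boldsymbol{\mathcal B}=\mathrm{diag}(b_{11},\dots,b_{NN})$.

**Assumption 1.** For all $t$, $|x_{l,r}|\le F_l$ and $\|\dot{\boldsymbol x}_l+\dot{\boldsymbol s}_i\|\le F_{r,i}$. Moreover, $\boldsymbol\vartheta(0)=\boldsymbol 0$.

**Assumption 2.** Every agent is reachable from the leader along a directed path.

Both are hypotheses of [1, Theorem 2]. Assumption 2 implies that all eigenvalues of $\boldsymbol H=\boldsymbol{\mathcal L}+\boldsymbol{\mathcal B}$ have positive real part [19].

### B. Distributed Control Law

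The controller is that of [1]:
$$u_i=\frac{-c\,r_i+s_{i,r}+b_{ii}x_{l,r}-h(\boldsymbol x_i)-\hat f_i(\boldsymbol x_i)}{g(\boldsymbol x_i)},\qquad
r_i=\sum_{k=1}^n\lambda_k\Big(\sum_j a_{ij}(\vartheta_{i,k}-\vartheta_{j,k})+b_{ii}\vartheta_{i,k}\Big). \tag{3}$$
The polynomial $P(\omega)=\sum_k\lambda_k\omega^{k-1}$ is Hurwitz, and we normalize $\lambda_n=1$ by rescaling the gain $c>0$. The compensation $\hat f_i$ is learned from the following data.

**Assumption 3.** Whenever agent $i$ takes a sample, it obtains its current state $\boldsymbol x_i$ and $y=f(\boldsymbol x_i)+w$. The noise $w\sim\mathcal N(0,\sigma_{o,i}^2)$, with $\sigma_{o,i}>0$, is independent of everything that precedes the sample.

This is the measurement of $\dot x_{i,n}$ in [1] after the known terms are subtracted.

To describe $f$, fix a real $\nu\ge1$. Let $\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)\in\mathbb R^D$ list the monomials in $\boldsymbol x-\boldsymbol z$ of total degree less than $\nu$.

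**Assumption 4.** For known $B_f,L_f>0$, the function $f$ belongs to the class $\mathcal F_\nu$ defined as follows. For each $\boldsymbol z\in\mathbb X$ there is $\boldsymbol\theta_{\boldsymbol z}$ with
$$\|\boldsymbol\theta_{\boldsymbol z}\|\le B_f,\qquad |f(\boldsymbol x)-\boldsymbol\theta_{\boldsymbol z}^T\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)|\le L_f\|\boldsymbol x-\boldsymbol z\|^\nu\quad\forall\boldsymbol x\in\mathbb X.$$

Every such function is Lipschitz. For $\nu=1$ we have $D=1$, and the assumption says only that $|f|\le B_f$ and that $L_f$ is a Lipschitz constant. The error bound in [1, Lemma 2] also needs a known Lipschitz constant.

If $f$ is drawn from a GP as in [1], our guarantees apply conditionally on $f$, and $\Pr\{f\notin\mathcal F_\nu\}$ is added to the failure probability. The squared exponential kernel has smooth sample paths, so this term can be made arbitrarily small for every $\nu$ by increasing $B_f$ and $L_f$.

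Each sample is called an *event*. The quantity of interest is the total number $M$ of events, over all agents and all $t\ge0$.

## III. Cooperative Online Learning based Distributed Control with Local Gaussian Processes

### A. Local Gaussian Process Regression

The models have two design parameters, a threshold $\bar\sigma>0$ and a grid width $\tau=2R/J\le1$ with an integer $J$. The grid on $\mathbb X$ has $K=(J+1)^n$ nodes. For each node $\boldsymbol z$, let
$$\psi_{\boldsymbol z}(\boldsymbol x)=\prod_{k=1}^n\max\{0,\,1-|x_k-z_k|/\tau\}.$$
These functions sum to one on $\mathbb X$, and at most $2^n$ of them are nonzero at any point. If $\psi_{\boldsymbol z}(\boldsymbol x)>0$, then $\|\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)\|^2\le D$ and
$$|f(\boldsymbol x)-\boldsymbol\theta_{\boldsymbol z}^T\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)|\le\gamma:=L_f(\sqrt n\,\tau)^\nu. \tag{4}$$

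Put
$$m_i=\max\{1,\sigma_{o,i}^2/\bar\sigma^2\},\qquad \lambda_0=\bar\sigma^2/B_f^2 .$$
Number the samples of the whole network in the order in which they are taken. The $k$-th sample $(\boldsymbol x^{(k)},y^{(k)})$ is taken by agent $i_k$ and has *weight* $p_k=1/m_{i_k}\in(0,1]$.

For each node, agent $i$ uses a GP with kernel $B_f^2\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)^T\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x')$, which assigns noise variance $\bar\sigma^2/p_k$ to sample $k$. Given an index set $\mathbb D_{i,\boldsymbol z}$, initially empty, and writing $\boldsymbol\phi_k=\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x^{(k)})$, the posterior is
$$\begin{gathered}
\boldsymbol V_{i,\boldsymbol z}=\lambda_0\boldsymbol I+\sum_{k\in\mathbb D_{i,\boldsymbol z}}p_k\boldsymbol\phi_k\boldsymbol\phi_k^T,\\
\mu_{i,\boldsymbol z}(\boldsymbol x)=\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)^T\boldsymbol V_{i,\boldsymbol z}^{-1}\sum_{k\in\mathbb D_{i,\boldsymbol z}}p_k\boldsymbol\phi_ky^{(k)},\qquad
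\sigma_{i,\boldsymbol z}(\boldsymbol x)=\bar\sigma\|\boldsymbol\phi_{\boldsymbol z}(\boldsymbol x)\|_{\boldsymbol V_{i,\boldsymbol z}^{-1}} .
\end{gathered} \tag{5}$$

In closed loop, the sampling locations depend on $f$ and on past noise. We therefore use the following result in place of the fixed-data bound of [4].

**Lemma 1** ([16, Theorem 1]). Let $(\mathcal S_k)$ be a filtration and $\boldsymbol a_k\in\mathbb R^D$ be $\mathcal S_{k-1}$-measurable. Let $w_k$ be $\mathcal S_k$-measurable and $\bar\sigma$-sub-Gaussian given $\mathcal S_{k-1}$. Put $\boldsymbol W_k=\lambda_0\boldsymbol I+\sum_{j\le k}\boldsymbol a_j\boldsymbol a_j^T$. With probability at least $1-\delta'$, for all $k$,
$$\Big\|\sum_{j\le k}w_j\boldsymbol a_j\Big\|^2_{\boldsymbol W_k^{-1}}\le\bar\sigma^2\big(\log\det(\boldsymbol W_k/\lambda_0)+2\log(1/\delta')\big).$$

### B. Cooperative Online Learning

For $\nu=1$, set $\ell=2$. For $\nu>1$, let $\ell$ be the smallest integer $\ell\ge2$ with
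$$\ell\ge3D\log(1+\ell^2/\lambda_0). \tag{6}$$
Sample $k$ is *offered* to the model $(i,\boldsymbol z)$ if $i_k\in\mathcal M_i$ and $\psi_{\boldsymbol z}(\boldsymbol x^{(k)})>0$. For $\nu=1$, every offered sample is added to $\mathbb D_{i,\boldsymbol z}$. For $\nu>1$, it is added if and only if, just before the update,
$$\sigma_{i,\boldsymbol z}^2(\boldsymbol x^{(k)})>\bar\sigma^2/\ell. \tag{7}$$
This rule prevents a large neighborhood from amplifying the approximation error (4). As in [1], neighbors communicate without delay.

The compensation and its uncertainty measure are
$$\hat f_i(\boldsymbol x)=\sum_{\boldsymbol z}\psi_{\boldsymbol z}(\boldsymbol x)\mu_{i,\boldsymbol z}(\boldsymbol x),\qquad 
\rho_i(\boldsymbol x)=\max_{\boldsymbol z}\psi_{\boldsymbol z}(\boldsymbol x)\sigma_{i,\boldsymbol z}(\boldsymbol x). \tag{8}$$
Both are Lipschitz in $\boldsymbol x$, and no update increases $\rho_i$.

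**Remark 1.** For $\nu=1$ and bidirectional links, the data sets can stay with their owners, as in [1]. Let $\tilde\mu_{j,\boldsymbol z}$ and $\tilde\sigma_{j,\boldsymbol z}$ be computed from the samples of agent $j$ alone. Then
$$\sigma_{i,\boldsymbol z}^{-2}=B_f^{-2}+\sum_{j\in\mathcal M_i}(\tilde\sigma_{j,\boldsymbol z}^{-2}-B_f^{-2}),\qquad \mu_{i,\boldsymbol z}=\sigma_{i,\boldsymbol z}^2\sum_{j\in\mathcal M_i}\tilde\sigma_{j,\boldsymbol z}^{-2}\tilde\mu_{j,\boldsymbol z},$$
which is the Bayesian committee machine [17]. A neighbor answers the query $\boldsymbol x_i$ with at most $2^n$ means and variances.

For $\nu>1$, the next lemma limits the total weight of informative samples.

**Lemma 2.** Let $\ell$ satisfy (6) and let $a\in[2,\ell]$. Consider a finite sequence $\boldsymbol W_0=\lambda_0\boldsymbol I$, $\boldsymbol W_k=\boldsymbol W_{k-1}+p_k\boldsymbol\phi_k\boldsymbol\phi_k^T$ with $p_k\in(0,1]$, $\|\boldsymbol\phi_k\|^2\le D$ and $\|\boldsymbol\phi_k\|^2_{\boldsymbol W_{k-1}^{-1}}\ge1/a$. Then $\Pi:=\sum_kp_k<a\ell/2$.

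*Proof:* Step $k$ multiplies the determinant by at least $1+p_k/a\ge2^{p_k/a}$. The final trace is at most $D(\lambda_0+\Pi)$, so the final determinant is at most $(\lambda_0+\Pi)^D$. If $\Pi>0$, it follows that
$$\frac{\Pi}{\log(1+\Pi/\lambda_0)}\le\frac{aD}{\log2}<\frac{3aD}{2}.$$
The left-hand side increases with $\Pi$. By (6), its value at $\Pi=a\ell/2\le\ell^2$ is at least $3aD/2$. ∎

The prediction error can now be bounded for adaptively chosen samples.

**Lemma 3.** Let Assumptions 3 and 4 hold. Suppose that the existence, the agent and the location of each sample are determined by $f$ and the noise of the earlier samples. Define
$$\beta=D\log(1+NK\ell/\lambda_0)+2\log(NK/\delta),\qquad \eta=(1+2^n\ell)\gamma+2^n(1+\sqrt\beta)\bar\sigma. \tag{9}$$
With probability at least $1-\delta$, the following holds at every stage at which the total weight of all samples is at most $NK\ell$. For all $i$ and all $\boldsymbol x\in\mathbb X$ with $\rho_i(\boldsymbol x)\le\bar\sigma$, we have $|f(\boldsymbol x)-\hat f_i(\boldsymbol x)|\le\eta$.

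*Proof:* Fix $(i,\boldsymbol z)$ and drop these indices. For $k\in\mathbb D$, write $y^{(k)}=\boldsymbol\theta^T\boldsymbol\phi_k+e_k+w^{(k)}$, where $|e_k|\le\gamma$ by (4). Then
$$\mu(\boldsymbol x)-\boldsymbol\theta^T\boldsymbol\phi(\boldsymbol x)=\boldsymbol\phi(\boldsymbol x)^T\boldsymbol V^{-1}\Big(-\lambda_0\boldsymbol\theta+\sum_{\mathbb D}p_kw^{(k)}\boldsymbol\phi_k+\sum_{\mathbb D}p_ke_k\boldsymbol\phi_k\Big).$$
Multiply by $\psi(\boldsymbol x)$ and use $\psi(\boldsymbol x)\|\boldsymbol\phi(\boldsymbol x)\|_{\boldsymbol V^{-1}}\le1$. The first term contributes at most $\sqrt{\lambda_0}B_f=\bar\sigma$.

For the second term, $\sqrt{p_k}w^{(k)}$ is conditionally Gaussian with variance at most $\bar\sigma^2$. Whether $k$ joins $\mathbb D$ is decided without reference to $w^{(k)}$. Apply Lemma 1 with $\delta'=\delta/(NK)$, taking $\boldsymbol a_k=\sqrt{p_k}\boldsymbol\phi_k$ for added samples and $\boldsymbol a_k=\boldsymbol 0$ otherwise. Since $\det(\boldsymbol V/\lambda_0)\le(1+NK\ell/\lambda_0)^D$, the contribution is at most $\sqrt\beta\,\bar\sigma$. A union bound covers all $NK$ models.

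The third term contributes at most $\ell\gamma$. For $\nu=1$, it is bounded by $\gamma\sum p_k/(\lambda_0+\sum p_k)\le\gamma$. For $\nu>1$, rule (7) and Lemma 2 with $a=\ell$ give $\sum_{\mathbb D}p_k\le\ell^2$. As $\sum_{\mathbb D}p_k\boldsymbol\phi_k\boldsymbol\phi_k^T\preceq\boldsymbol V$, the Cauchy–Schwarz inequality yields
$$\Big\|\sum_{\mathbb D}p_ke_k\boldsymbol\phi_k\Big\|_{\boldsymbol V^{-1}}\le\Big(\sum_{\mathbb D}p_ke_k^2\Big)^{1/2}\le\ell\gamma .$$

Finally, sum over the at most $2^n$ nodes with $\psi_{\boldsymbol z}(\boldsymbol x)>0$, and add $|f-\sum_{\boldsymbol z}\psi_{\boldsymbol z}\boldsymbol\theta_{\boldsymbol z}^T\boldsymbol\phi_{\boldsymbol z}|\le\gamma$. ∎

The bound $\eta$ does not depend on the noise levels or on the graph. These affect only the number of samples needed to keep $\rho_i\le\bar\sigma$.

### C. Control Performance Analysis

Inserting (3) into (2) gives the linear system
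$$\dot\vartheta_{i,k}=\vartheta_{i,k+1}\ \ (k<n),\qquad\dot\vartheta_{i,n}=-c\,r_i+d_i, \tag{10}$$
with input $d_i=(b_{ii}-1)x_{l,r}+f(\boldsymbol x_i)-\hat f_i(\boldsymbol x_i)$. The first part of $d_i$ is bounded by $\iota_i=(1-b_{ii})F_l$.

For $\bar{\boldsymbol d}\ge\boldsymbol 0$, let $\bar\vartheta(\bar{\boldsymbol d})$ and $\bar\vartheta_i(\bar{\boldsymbol d})$ be the suprema of $\|\boldsymbol\vartheta(t)\|$ and $\|\boldsymbol\vartheta_i(t)\|$ for (10), starting from zero, over all $t\ge0$ and all measurable inputs with $|d_j|\le\bar d_j$. Call the gain $c$ *admissible* if $\bar\vartheta(\boldsymbol 1)<\infty$.

The Lyapunov computation in [1], under its gain condition, is an upper estimate of this quantity, namely $\bar\vartheta(\bar{\boldsymbol d})\le\xi\chi\|\bar{\boldsymbol d}\|$. We use that estimate only for comparison. The next lemma gives an explicit bound for each agent.

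**Lemma 4.** Let Assumption 2 hold, and let $\lambda_H>0$ be the smallest real part of an eigenvalue of $\boldsymbol H$. Let $G_k$ be the peak-to-peak gain of the stable proper filter $\omega^{k-1}/P(\omega)$, and let $\bar G=\sum_{k<n}\lambda_kG_{k+1}$. Every $c>\bar G/\lambda_H$ is admissible, and
$$\bar\vartheta_i(\bar{\boldsymbol d})\le\Big(\sum_{k=1}^nG_k^2\Big)^{1/2}\big[(c\boldsymbol H-\bar G\boldsymbol I)^{-1}\bar{\boldsymbol d}\,\big]_i. \tag{11}$$

*Proof:* Let $\zeta_i=\sum_k\lambda_k\vartheta_{i,k}$, and let $\bar\zeta_i$ be the maximum of $|\zeta_i|$ on a finite interval $[0,T]$. Since $P(\mathrm d/\mathrm dt)\vartheta_{i,1}=\zeta_i$ with zero initial state, $|\vartheta_{i,k}|\le G_k\bar\zeta_i$ on $[0,T]$. Moreover,
$$\dot\zeta_i=-c[\boldsymbol H\boldsymbol\zeta]_i+\sum_{k<n}\lambda_k\vartheta_{i,k+1}+d_i .$$
The off-diagonal entries of $-\boldsymbol H$ are nonnegative. Hence $e^{-c\boldsymbol Ht}$ is entrywise nonnegative, with integral $(c\boldsymbol H)^{-1}$ over $[0,\infty)$. Variation of constants gives $\bar{\boldsymbol\zeta}\le(c\boldsymbol H)^{-1}(\bar G\bar{\boldsymbol\zeta}+\bar{\boldsymbol d})$. The nonnegative matrix $\bar G(c\boldsymbol H)^{-1}$ has spectral radius below one. Iterating the inequality therefore gives $\bar{\boldsymbol\zeta}\le(c\boldsymbol H-\bar G\boldsymbol I)^{-1}\bar{\boldsymbol d}$ for every $T$. ∎

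In particular, $\bar\vartheta_i(\boldsymbol 1)\to0$ as $c\to\infty$. In what follows, $c$ is any fixed admissible gain.

## IV. Event-triggered Online Learning

### A. Distributed Event-triggered Online Learning

Agent $i$ takes a sample whenever
$$\rho_i(\boldsymbol x_i(t))\ge\bar\sigma. \tag{12}$$
If several agents satisfy (12) at the same instant, they are served one at a time in a fixed order, and (12) is evaluated again after each update. At $t=0$ an agent may take several samples, all of which count toward $M$.

Between events, the closed loop is a Lipschitz differential equation. We stop the run if a state reaches the boundary of $\mathbb X$. Theorem 1 shows that, with high probability, this never happens.

The central step is a deterministic bound on the number of events.

**Lemma 5.** In every run under (12), the total weight of all samples is at most $NK\ell$, and
$$M\le2K\alpha(\boldsymbol m)\quad\text{if }\nu=1,\qquad\qquad M\le\ell K\alpha^*(\boldsymbol m)\quad\text{if }\nu>1.$$

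*Proof:* It suffices to treat an arbitrary finite initial segment of the events. Charge each event to one node at which the maximum in (8) is attained. Fix a node $\boldsymbol z$, and let $M_i$ be the number of events of agent $i$ charged to it. If event $k$ is charged to $\boldsymbol z$, then $0<\psi_{\boldsymbol z}(\boldsymbol x^{(k)})\le1$ and, just before the update,
$$\|\boldsymbol\phi_k\|^2_{\boldsymbol V_{i_k,\boldsymbol z}^{-1}}\ge1. \tag{13}$$
From now on, only events charged to $\boldsymbol z$ are considered.

*(i) The case $\nu=1$.* Here (13) reads $V_{i_k,\boldsymbol z}\le1$. Thus the events of agents in $\mathcal M_{i_k}$ that precede event $k$ have total weight less than one. In particular, $M_i/m_i<2=\ell$.

Proceeding in order, assign to event $k$ a measurable set $S_k\subset[0,2]$ of length $p_k$ that is disjoint from the sets of all earlier events of agents in $\mathcal M_{i_k}$. This is possible because those sets have total length less than one and $p_k\le1$.

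Fix $u\in[0,2]$. If $u\in S_{k'}\cap S_k$ with $k'<k$, then $i_{k'}\notin\mathcal M_{i_k}$. The events whose sets contain $u$ therefore belong to distinct agents, and no edge of $\mathcal H$ leads from an earlier one to a later one. These agents form an acyclic set. Since $m_{i_k}p_k=1$,
$$\sum_iM_i=\int_0^2\sum_{k:\,u\in S_k}m_{i_k}\,\mathrm du\le2\alpha(\boldsymbol m).$$

*(ii) The case $\nu>1$.* Fix a clique $\mathcal C$ and renumber the events of its members as $1,2,\dots$. Let $\Pi_k=\sum_{j\le k}p_j$ and $\boldsymbol W_k=\lambda_0\boldsymbol I+\sum_{j\le k}p_j\boldsymbol\phi_j\boldsymbol\phi_j^T$. We show by induction that $\Pi_k<\ell$ and $\|\boldsymbol\phi_k\|^2_{\boldsymbol W_{k-1}^{-1}}\ge1/2$.

Suppose this holds for all earlier indices, and let $\boldsymbol V$ be $\boldsymbol V_{i_k,\boldsymbol z}$ just before event $k$. Every sample $j<k$ was offered to this model, because $\mathcal C$ is a clique. If it was added, then $p_j\boldsymbol\phi_j\boldsymbol\phi_j^T$ is a summand of $\boldsymbol V$. If it was not, then (7) failed, and $\boldsymbol\phi_j\boldsymbol\phi_j^T\preceq\boldsymbol V/\ell$ because the matrix has only grown since. Consequently,
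$$\boldsymbol W_{k-1}\preceq(1+\Pi_{k-1}/\ell)\boldsymbol V\preceq2\boldsymbol V .$$
By (13), $\|\boldsymbol\phi_k\|^2_{\boldsymbol W_{k-1}^{-1}}\ge1/2$. Lemma 2 with $a=2$ gives $\Pi_k<\ell$, which completes the induction.

Thus $\sum_{i\in\mathcal C}M_i/m_i<\ell$ for every clique, including single agents. The vector $q_i=M_i/(\ell m_i)$ is feasible in the definition of $\alpha^*$, so $\sum_iM_i\le\ell\alpha^*(\boldsymbol m)$.

In both cases, summation over the $K$ nodes proves all claims. ∎

Lemma 5 holds for arbitrary trajectories, and the acyclic sets and cliques occur only in its proof. To state the main result, define $\boldsymbol v(\Lambda)$ by
$$v_i(\Lambda)=1+\Lambda\,\sigma_{o,i}^2/\epsilon^2 .$$

**Theorem 1.** Consider (2) under the control law (3) with an admissible gain, the compensation (8) and the trigger (12). Let Assumptions 1–4 hold. Pick $\epsilon,\delta\in(0,1/2)$, and set $\Lambda=\log\frac{N}{\delta\epsilon}$ and $\bar{\boldsymbol d}=\boldsymbol\iota+\epsilon\boldsymbol 1$. Suppose that, for all $i$ and $t$, the closed ball of radius $\bar\vartheta_i(\bar{\boldsymbol d})$ around $\boldsymbol x_l(t)+\boldsymbol s_i(t)$ lies in the interior of $\mathbb X$.

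Then $\bar\sigma$ and $\tau$ can be chosen, as functions of $(n,\nu,R,B_f,L_f,N,\epsilon,\delta)$ only, such that the following holds with probability at least $1-\delta$.

(i) The run exists for all $t\ge0$, and for all $i$ and $t>0$,
$$|f(\boldsymbol x_i(t))-\hat f_i(\boldsymbol x_i(t))|\le\epsilon,\qquad\|\boldsymbol\vartheta_i(t)\|\le\bar\vartheta_i(\bar{\boldsymbol d}),\qquad\|\boldsymbol\vartheta(t)\|\le\bar\vartheta(\bar{\boldsymbol d}).$$

(ii) The total number of events satisfies
$$M\le\begin{cases}C\,\epsilon^{-n}\,\alpha(\boldsymbol v(\Lambda)),&\nu=1,\\[2pt] C\,\Lambda^{1+n/\nu}\,\epsilon^{-n/\nu}\,\alpha^*(\boldsymbol v(\Lambda)),&\nu>1,\end{cases} \tag{14}$$
where $C$ depends only on $(n,\nu,R,B_f,L_f)$.

*Proof:* Throughout, $C$ denotes constants with the stated dependence.

*Choice of parameters.* Let $\bar\sigma=c_1\epsilon/\sqrt\Lambda$, with $c_1\in(0,1]$ to be fixed. This determines $\lambda_0$ and $\ell$. Take the smallest $J$ for which $\tau\le1$ and $(1+2^n\ell)\gamma\le\epsilon/2$. Then
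$$K\le C(\ell/\epsilon)^{n/\nu}. \tag{15}$$
Put $\Lambda'=\Lambda+\log(1/c_1)$ and note that $\Lambda>1$. By (6), $\ell\le C\log(2+1/\lambda_0)\le C\Lambda'$. Then (15) and (9) give $\beta\le C\Lambda'$, so
$$2^n(1+\sqrt\beta)\bar\sigma\le C\epsilon\,c_1\sqrt{1+\log(1/c_1)} .$$
Fix $c_1$ so small that this is at most $\epsilon/2$. Now $\eta\le\epsilon$, $\ell\le C\Lambda$ and $\boldsymbol m\le C\boldsymbol v(\Lambda)$.

*Number of events.* Both $\alpha$ and $\alpha^*$ are monotone and positively homogeneous. Lemma 5 and (15), with $\ell=2$ for $\nu=1$, give (14) in every run. Events therefore do not accumulate, and the run is defined up to the first time $T^*\le\infty$ at which a state reaches the boundary.

*Tracking.* The updates at $t=0$ end with $\rho_i(\boldsymbol x_i)<\bar\sigma$ for all $i$. Afterwards, $\rho_i(\boldsymbol x_i(t))$ is continuous between updates and does not increase at updates. Hence (12) keeps it at most $\bar\sigma$.

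For fixed $f$, the run up to an event is determined by the earlier noise values. Lemma 3 applies, and its weight condition holds by Lemma 5. With probability at least $1-\delta$, all prediction errors are thus at most $\epsilon$ on $(0,T^*)$, and $|d_i|\le\iota_i+\epsilon$ there. The bounds in (i) follow on this interval from the definition of $\bar\vartheta_i$ and $\bar\vartheta$. If $T^*$ were finite, continuity would place every $\boldsymbol x_i(T^*)$ in the interior of $\mathbb X$, a contradiction. ∎

Whenever the Lyapunov estimate of [1] applies, Theorem 1 gives $\|\boldsymbol\vartheta\|\le\xi\chi\|\boldsymbol\iota+\epsilon\boldsymbol 1\|$, which is (1) without its noise floor. It also quantifies cooperation. For Lipschitz dynamics and equal sensors,
$$M\le C\,\alpha(\boldsymbol 1)\,\epsilon^{-n}\Big(1+\frac{\sigma_o^2}{\epsilon^2}\log\frac N{\delta\epsilon}\Big).$$
Apart from the logarithm, this is the bound for $\alpha(\boldsymbol 1)$ agents that learn alone.

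**Remark 2.** For $\nu=1$, little is lost if all agents that satisfy (12) sample at once, in rounds. For each agent and node, discard the agent's last event charged to that node. Each remaining event of agent $i$ is followed by another one charged to the same node. By (13) for that later event, the events of $\mathcal M_i$ charged to the node, up to and including the earlier round, have weight less than one. The proof of Lemma 5 then applies to the remaining events and gives $M\le K(2\alpha(\boldsymbol m)+N)$.

### B. Zeno Behavior

Since $M$ is finite, Zeno behavior cannot occur. The events of each agent are also uniformly separated after the initial instant, even when $\epsilon$ is far below the noise level.

**Proposition 1.** In the setting of Theorem 1, let $\boldsymbol A$ be the system matrix of (10), and put
$$F_i=F_{r,i}+\|\boldsymbol A\|\bar\vartheta(\bar{\boldsymbol d})+\bar d_i,\qquad L_\rho=B_f\sqrt D\,(\sqrt n/\tau+\nu).$$
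Whenever statement (i) holds, any two events of agent $i$ at positive times are at least $\bar\sigma/(4m_iL_\rho F_i)$ apart.

*Proof:* Consider an event of agent $i$ at a time $t>0$ and state $\boldsymbol x$, and a node with $\psi_{\boldsymbol z}(\boldsymbol x)>0$. Let $q$ and $q^+$ be the values of $\psi_{\boldsymbol z}^2(\boldsymbol x)\sigma_{i,\boldsymbol z}^2(\boldsymbol x)/\bar\sigma^2$ before and after the update. Then $q\le1$. If the sample is added, the Sherman–Morrison formula gives
$$q^+\le\frac{q}{1+q/m_i}\le\frac1{1+1/m_i}.$$
Otherwise $q^+\le1/\ell\le1/2$, and the same bound holds. Since $(1+u)^{-1/2}\le1-u/4$ on $[0,1]$, the update leaves $\rho_i(\boldsymbol x)\le\bar\sigma-\bar\sigma/(4m_i)$.

Each entry of $\psi_{\boldsymbol z}\boldsymbol\phi_{\boldsymbol z}$ has Lipschitz constant at most $\sqrt n/\tau+\nu$, and $\boldsymbol V_{i,\boldsymbol z}\succeq\lambda_0\boldsymbol I$. Thus $\rho_i$ is $L_\rho$-Lipschitz. Moreover, $\|\dot{\boldsymbol x}_i\|\le F_i$ by (10), and updates from neighbors only decrease $\rho_i$. Closing the gap $\bar\sigma/(4m_i)$ therefore takes at least the stated time. ∎

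### C. Lower Bound on the Number of Events

Tracking accuracy alone cannot force any samples, because a controller with exact states could suppress $f$ by high gain. We therefore consider schemes that guarantee their predictions on the basis of the noisy samples.

A *run* consists of the state trajectories in $\mathbb X$ and the sampling instants of all agents. It may come from any controller and any trigger, centralized or not. We also allow relaying with a latency $T_d\in(0,\infty]$. A sample taken by agent $j$ at time $t'$ is *available* to agent $i$ from time $t'$ on if $j\in\mathcal M_i$, and from time $t'+T_d$ on otherwise.

**Definition 1.** Freeze the trajectories and sampling instants of a run. The run is *$(\epsilon,\delta)$-certified* if each agent $i$ has an estimator, using at each time only the samples available to it, with the following property. For every $f\in\mathcal F_\nu$, if the outputs are generated anew from $f$ according to Assumption 3, then with probability at least $1-\delta$ the estimate is within $\epsilon$ of $f(\boldsymbol x_i(t))$ for all $t>0$.

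This is the worst-case counterpart over $\mathcal F_\nu$ of the uniform error bounds used in [1], [4], and it allows arbitrary estimators. The runs in Theorem 1 are certified. Indeed, (7) and $\rho_i$ do not depend on the outputs, so Lemma 3 applies to the frozen run.

The references that force many events are built from the following curves.

**Lemma 6.** There are constants $a_1\in(0,1]$ and $a_2>0$, depending only on $n$ and $R$, and functions $S_{\boldsymbol q}(t)$, smooth in $(t,\boldsymbol q)\in[-\pi,\pi]\times[0,a_1]^{n-1}$, with $S_{\boldsymbol q}(t)=\frac R4\sin t$ for $|t|\ge1$. Their state curves $\boldsymbol\Phi(t,\boldsymbol q)=[S_{\boldsymbol q},\dot S_{\boldsymbol q},\dots,S_{\boldsymbol q}^{(n-1)}]^T(t)$ satisfy $\|\boldsymbol\Phi\|\ge R/8$, $\|\boldsymbol\Phi\|_\infty\le R/2$, and
$$\|\boldsymbol\Phi(t,\boldsymbol q)-\boldsymbol\Phi(t',\boldsymbol q')\|\ge a_2\|(t-t',\boldsymbol q-\boldsymbol q')\|_\infty\quad\text{whenever }t'\in[0,a_1].$$

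*Proof:* See the appendix. ∎

**Theorem 2.** Let $C_0>0$. There are $c_0,C_1,\epsilon_0>0$, depending only on $(n,\nu,R,B_f,L_f,C_0)$, with the following property. Let $\mathcal H$ and the noise levels be arbitrary, and let $\epsilon\le\epsilon_0$, $\delta\in(0,1/2)$ and $T_d\ge C_1N\epsilon^{1/\nu}$.

Then there are offsets $\boldsymbol s_i(t)\in[-R/2,R/2]^n$, with speeds bounded in terms of $n$ and $R$, such that for the resting leader $\boldsymbol x_l\equiv\boldsymbol 0$, every $(\epsilon,\delta)$-certified run with $\sup_{i,t}\|\boldsymbol\vartheta_i(t)\|\le C_0\epsilon$ satisfies
$$M\ge c_0\,\epsilon^{-n/\nu}\,\alpha\Big(\boldsymbol v\big(\log\tfrac1{\delta\epsilon}\big)\Big). \tag{16}$$

*Proof:* We may assume that $M$ is finite.

*Step 1: bump functions.* Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ with $\varphi(\boldsymbol 0)=1$ and support in the open unit ball. Let $\varrho=C_2\epsilon^{1/\nu}$. Consider a sum, with arbitrary signs, of functions $2\epsilon\varphi((\cdot-\boldsymbol x^*)/\varrho)$ whose centers are at least $2\varrho$ apart. Its derivatives of order $j$ are $O(\epsilon\varrho^{-j})$.

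Let $j_0=\lceil\nu\rceil-1<\nu$. The Taylor coefficients of order at most $j_0$ tend to zero uniformly as $\epsilon\to0$. At distance $u$, the Taylor remainder is at most
$$C\epsilon\min\{(u/\varrho)^{j_0},(u/\varrho)^{j_0+1}\}\le C\,C_2^{-\nu}u^\nu,$$
where $C$ depends only on $n$ and $\nu$. Choose $C_2\ge C_0$ large and then $\epsilon_0$ small. All such sums then belong to $\mathcal F_\nu$, and $C_0\epsilon\le\varrho\le R/24$. Put $\Delta=4\varrho/a_2$ and $C_1=4C_2/a_2$, so that $N\Delta\le T_d$. Decrease $\epsilon_0$ until $\Delta\le a_1$.

*Step 2: references.* Let $\mathbb G=\{\Delta,2\Delta,\dots\}\cap[0,a_1]$. Enumerate $\mathbb G^{n-1}$ as $\boldsymbol q_1,\dots,\boldsymbol q_Q$, and set $\boldsymbol q_j=\boldsymbol 0$ for all other integers $j$. Define
$$\boldsymbol\Gamma(t)=\boldsymbol\Phi(t-2\pi j,\boldsymbol q_j)\quad\text{for }|t-2\pi j|\le\pi .$$
This is a smooth trajectory of the integrator chain, with speed bounded in terms of $n$ and $R$.

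Let $T_1<\dots<T_{K'}$ be the times $2\pi j+t'$ with $1\le j\le Q$ and $t'\in\mathbb G$. They are at least $\Delta$ apart, and $K'\ge(a_1/(2\Delta))^n$. We claim that
$$|t-T_\varsigma|\ge\Delta\quad\Longrightarrow\quad\|\boldsymbol\Gamma(t)-\boldsymbol\Gamma(T_\varsigma)\|\ge4\varrho. \tag{17}$$
If $t$ and $T_\varsigma$ belong to the same $j$, their time arguments in $\boldsymbol\Phi$ differ by at least $\Delta$. Otherwise their parameters $\boldsymbol q$ do. In either case, Lemma 6 gives (17).

Let $\mathcal I$ be an acyclic set that attains the maximum in (16). Relabel the agents so that $\mathcal I=\{1,\dots,|\mathcal I|\}$ and $\mathcal H$ has no edge $(j,i)$ with $j<i$ inside $\mathcal I$. Set $\boldsymbol s_i(t)=\boldsymbol\Gamma(t-i\Delta)$ for $i\in\mathcal I$, and $\boldsymbol s_i\equiv\boldsymbol 0$ otherwise.

*Step 3: no agent in $\mathcal I$ receives help in time.* Fix a run as in the theorem and an agent $i\in\mathcal I$. Let $t_\varsigma=T_\varsigma+i\Delta$, and let $U_\varsigma$ be the open ball of radius $\varrho$ around $\boldsymbol x_i(t_\varsigma)$. Its center is within $\varrho$ of $\boldsymbol\Gamma(T_\varsigma)$, so these balls are disjoint by (17).

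Suppose agent $j$ takes a sample in $U_\varsigma$ at time $t$. Then $\|\boldsymbol s_j(t)-\boldsymbol\Gamma(T_\varsigma)\|<3\varrho\le R/8$. Hence $j\in\mathcal I$, and (17) gives $t>T_\varsigma+(j-1)\Delta$. There are three cases.

- If $j>i$, the sample is taken after $t_\varsigma$.
- If $j<i$, then $j\notin\mathcal M_i$ and $t+T_d>T_\varsigma+N\Delta\ge t_\varsigma$.
- If $j=i$, the sample is taken after $t_\varsigma-\Delta$, and thus after $t_1,\dots,t_{\varsigma-1}$.

So the samples in $U_\varsigma$ that are available to agent $i$ at $t_\varsigma$ are its own, and none was available at $t_1,\dots,t_{\varsigma-1}$. Let $n_\varsigma$ be their number.

*Step 4: testing.* Generate the outputs from
$$f=\sum_\varsigma Z_\varsigma\,2\epsilon\,\varphi\big((\cdot-\boldsymbol x_i(t_\varsigma))/\varrho\big),$$
with independent uniform signs $Z_\varsigma$. Let $E_\varsigma$ be the event that the estimate at $t_\varsigma$ has sign $Z_\varsigma$. Since $f(\boldsymbol x_i(t_\varsigma))=2\epsilon Z_\varsigma$, certification implies $\Pr\{\bigcap_\varsigma E_\varsigma\}\ge1-\delta$.

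Condition on the signs other than $Z_\varsigma$, on the noise of all samples outside $U_\varsigma$, and on any randomness of the estimator. By Step 3, this determines $E_1,\dots,E_{\varsigma-1}$. Deciding $Z_\varsigma$ is then a test between $\mathcal N(\pm\boldsymbol a,\sigma_{o,i}^2\boldsymbol I)$ with $\|\boldsymbol a\|^2\le4\epsilon^2n_\varsigma$. Any test between two equally likely laws with Kullback–Leibler divergence $\mathrm{KL}$ errs with probability at least $\frac14e^{-\mathrm{KL}}$ [18, Lemma 2.6]. The conditional error probability is therefore at least
$$e_\varsigma=\tfrac14\exp(-8\epsilon^2n_\varsigma/\sigma_{o,i}^2).$$
It follows that $1-\delta\le\prod_\varsigma(1-e_\varsigma)$, and so $\sum_\varsigma e_\varsigma\le-\log(1-\delta)\le2\delta$. Moreover, $n_\varsigma\ge1$, since otherwise the error probability would be at least $1/2>\delta$. Jensen's inequality now gives
$$\sum_\varsigma n_\varsigma\ge K'\max\Big\{1,\ \frac{\sigma_{o,i}^2}{8\epsilon^2}\log\frac{K'}{8\delta}\Big\}.$$

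The left-hand side counts distinct samples of agent $i$. The number $K'$ is at least a constant times $\epsilon^{-n/\nu}$. For small $\epsilon_0$, the logarithm is thus at least a constant times $\log\frac1{\delta\epsilon}$. Summation over $i\in\mathcal I$ proves (16). ∎

For a fixed network and any fixed $T_d>0$, the latency condition holds once $\epsilon$ is small. The lower bound then covers even protocols that relay every sample to every agent. Combining the two theorems gives the optimality statement.

**Corollary 1.** Let Assumptions 2–4 and the conditions of Theorem 2 hold. Suppose that $N\le1/(\delta\epsilon)$ and that the gain satisfies $\max_i\bar\vartheta_i(\boldsymbol 1)\le C_0$. Started on the references of Theorem 2, the proposed scheme produces, with probability at least $1-\delta$, a certified run with $\sup_{i,t}\|\boldsymbol\vartheta_i(t)\|\le C_0\epsilon$. The ratio of the upper bound (14) to the lower bound (16) is at most $C$ for $\nu=1$, and at most $C\Lambda^{1+n/\nu}\alpha^*(\boldsymbol v(\Lambda))/\alpha(\boldsymbol v(\Lambda))$ for $\nu>1$. Here $C$ depends only on $(n,\nu,R,B_f,L_f,C_0)$.

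*Proof:* The leader rests, so $\boldsymbol\iota=\boldsymbol 0$ and $\bar\vartheta_i(\bar{\boldsymbol d})\le C_0\epsilon\le R/24$. Thus Theorem 1 applies. Since $\Lambda\le2\log\frac1{\delta\epsilon}$, the weights in (14) and (16) differ by at most a factor of two. ∎

By Lemma 4, the gain condition holds for all sufficiently large $c$, independently of $\epsilon$.

## V. Examples

We evaluate the bounds analytically for several bidirectional learning graphs with equal sensors. Optimality is meant in the sense of Corollary 1.

*1) Complete graphs.* Here $\alpha(\boldsymbol 1)=\alpha^*(\boldsymbol 1)=1$. Up to logarithms in $N$, the network has the event bound of one agent. Without cooperation, $\mathcal H$ has no edges, and the lower bound (16) is $N$ times larger than on the complete graph.

*2) Rings.* Let each agent be linked to its $k$ nearest agents on either side, with $N\ge2k+2$. Then $\alpha(\boldsymbol 1)=\lfloor N/(k+1)\rfloor$. Summing the constraints for the $N$ cliques of $k+1$ consecutive agents gives $\alpha^*(\boldsymbol 1)\le N/(k+1)$. Cooperation saves a factor of order $k+1$, up to logarithms when $\nu>1$.

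*3) Perfect graphs.* These include trees, bipartite graphs and interval graphs. Their clique constraints describe the convex hull of the independent sets [20], so $\alpha^*=\alpha$. The bounds match up to logarithms for every $\nu$. A star has $\alpha(\boldsymbol 1)=N-1$, so a well-connected hub alone does not help in the worst case.

*4) Unit disk graphs.* Assign each agent a fixed point in a square of side $S$, and link agents at distance at most one. Tile the square with cells of side $1/\sqrt2$. Each cell is a clique, so $\alpha^*(\boldsymbol 1)$ is at most the number of occupied cells, and hence at most $\lceil\sqrt2S\rceil^2$. Distinct cells whose two indices agree modulo three are more than one apart, which gives $\alpha^*(\boldsymbol 1)\le9\alpha(\boldsymbol 1)$. The bounds again match up to logarithms for every $\nu$. For a fixed area, adding agents increases the upper bound only through $\Lambda$.

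## VI. Conclusions

For the formation controller of [1], local GP models with a distributed trigger achieve any prescribed learning accuracy with finitely many events, under known smoothness bounds and delay-free neighbor communication. For Lipschitz dynamics and small $\epsilon$, the worst-case number of events of certified, accurately tracking runs is determined up to a constant by the noise-weighted independence number, or by its acyclic analog on directed graphs. For smoother dynamics, the upper and lower bounds differ by logarithms and by the ratio $\alpha^*/\alpha$. The exact dependence on graphs where this ratio is large remains open.

## Appendix

*Proof of Lemma 6:* Take a smooth function $\varpi$ that equals one near $0$ and vanishes for $|t|\ge1$. For $\boldsymbol q\in\mathbb R^{n-1}$, set
$$S_{\boldsymbol q}(t)=\frac R4\sin t+\varpi(t)\sum_{k=1}^{n-1}q_k\frac{t^k}{k!}.$$
At $(t,\boldsymbol q)=(0,\boldsymbol 0)$, the derivative $\partial\boldsymbol\Phi/\partial q_k$ is the $(k+1)$-th unit vector, and the first entry of $\partial\boldsymbol\Phi/\partial t$ is $R/4$. The Jacobian is therefore invertible. By the inverse function theorem, the required inequality holds with some positive constant for all pairs of points in a cube $[-a_0,a_0]^n$, where $0<a_0\le1$.

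The first two entries of $\boldsymbol\Phi(t,\boldsymbol 0)$ are $\frac R4(\sin t,\cos t)$. Hence $\|\boldsymbol\Phi(t,\boldsymbol 0)\|\ge R/4$, and
$$\|\boldsymbol\Phi(t,\boldsymbol 0)-\boldsymbol\Phi(0,\boldsymbol 0)\|\ge a_3:=\tfrac R2\sin(a_0/2)\quad\text{for }a_0\le|t|\le\pi .$$
Also $\|\boldsymbol\Phi(t,\boldsymbol 0)\|_\infty\le R/4$. By uniform continuity, there is $a_1\in(0,a_0]$ such that, for all $\boldsymbol q,\boldsymbol q'\in[0,a_1]^{n-1}$, the two norm bounds of the lemma hold and
$$\|\boldsymbol\Phi(t,\boldsymbol q)-\boldsymbol\Phi(t',\boldsymbol q')\|\ge a_3/2\quad\text{for }a_0\le|t|\le\pi,\ t'\in[0,a_1].$$
Since $\|(t-t',\boldsymbol q-\boldsymbol q')\|_\infty\le2\pi$, the lemma holds with $a_2$ equal to the smaller of $a_3/(4\pi)$ and the constant on the cube. ∎
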